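# RANKING TEAMS WITH A BOUNDED NUMBER OF UPSETS PER TEAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *tournament* each of $N$ teams plays at most one game a day, and an *upset* is a game won by the weaker team. This paper studies how many days are needed when an adversary places the upsets, subject only to the rule that no team is involved in more than $k$ of them. The best team can be found, and two ranked leagues can be merged, in $\Theta(k+\log N)$ days. Finding the median team and ranking all the teams take $\Theta(k\log N/\log k)$ days for $2\le k\le N^{1/\log\log N}$. At $k=\log N$ this is $\Theta(\log^2N/\log\log N)$, even with randomization. For larger $k$ the bounds agree to within a factor $O(\log\log\log N)$. They show that the largest number of upsets per team per day that a ranking tournament of any length can survive is $(\log\log N)^{-1+o(1)}$.

**Key words.** fault-tolerance, tournaments, comparisons with lies, parallel sorting, merging, selection

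**AMS subject classifications.** 68M15, 68P10, 68Q17

## 1. Introduction.

Unreliable comparisons are usually modeled in one of two ways. Either each comparison fails at random, or an adversary falsifies a bounded number of comparisons in total. Working in the first model, Feige, Raghavan, Peleg and Upfal [8] showed that the best of $N$ teams can be found in $O(\log N)$ days, with no team playing twice on one day. Their analysis looks only at the record of the best team. Their analysis of sorting by insertion likewise looks only at the wrong answers received by one element at a time.

This suggests that what matters about random errors may simply be that *each team suffers few of them*. We ask how long a tournament must last when this is the only guarantee. It turns out to be enough for merging, but not for the median or for sorting, and we determine the resulting slowdown.

### 1.1. Model.

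There are $N$ teams, linearly ordered by strength, and the weakest has rank 1. On each day a tournament schedules games between disjoint pairs of teams, as a function of the earlier results. Its *depth* is the number of days it may last. An adversary sees each day's schedule and chooses the results. An upset counts against both teams involved, and no team may be involved in more than $k$ upsets. The total number of upsets may thus be about $kN/2$.

We consider four problems. MAX and MEDIAN ask for the teams of ranks $N$ and $\lceil N/2\rceil$. SORT asks for the whole order. MERGE asks for the whole order given two chains of $N/2$ teams, where a *chain* is a set of teams whose order is known.

Let $T_{N,k}(\Pi)$ be the least depth of a deterministic tournament that always solves $\Pi$. Let $T^{\rm Prob}_{N,k}(\Pi)$ be the least depth of a randomized tournament that succeeds with probability at least $2/3$, for every order and every adversary. We assume $k\ge2$ and that $N$ is large. Logarithms are to base 2.

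An order is *feasible* if, under that order, the results so far involve no team in more than $k$ upsets. The *verdict* of a series of $h$ games between two teams is the majority result, with ties broken arbitrarily. A wrong verdict costs both teams at least $h/2$ upsets, so the verdict of more than $2k$ games is always right.

Two bounds are immediate. More than $k$ days are needed for each of our problems, even with randomization, since the first $k$ days can be answered without regard to the order. In the other direction, replacing each comparator of the AKS network [3] by a series of $2k+1$ games sorts in $O(k\log N)$ days.

### 1.2. Related previous work.

Tournaments in our sense, with random errors, were studied in [8, §4]. Leighton, Ma and Plaxton [11] later sorted with random errors in $O(\log N)$ steps on an EREW PRAM. A PRAM may copy its elements, which a tournament cannot do. Afshani et al. [1] study the number of comparisons per element in the absence of errors.

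A bound of $k$ lies *in total* has been studied for searching [4], [15] and for sorting [9], [6]. Piotrów [13] constructed sorting networks of depth $\Theta(k+\log N)$ that survive a total of $k$ comparators failing to act. Dang and Huang [7] allow $k$ elements to behave arbitrarily while all other comparisons are correct. Agarwal et al. [2] bound the fraction of corrupted comparisons at each item, for statistical estimation from a fixed comparison graph.

We know of no earlier work on the depth of tournaments with a separate budget for each team, and of no bound for MERGE, MEDIAN or SORT in this model better than $O(k\log N)$. The number of games is not the obstacle: inserting the teams one at a time by the search of Rivest et al. [15] takes only $O(N(k+\log N))$ games.

Several of our tools are standard. Keeping a set of mutually uncompared elements alive is Valiant's adversary technique [19]. Exponential weights are used as in [4], [12], and for derandomization as in [14]. Splitting sorted lists into residue classes is familiar from columnsort [10]. Detecting a few misplaced elements and giving them extra resources occurs in [8, §5] and [11].

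### 1.3. Results.

Two of the problems have depth additive in $k$ and $\log N$ (§3).

(1) $T_{N,k}({\rm MAX})$ and $T_{N,k}({\rm MERGE})$ are both $\Theta(k+\log N)$.

The bound for MAX is a simple analogue of the result of [8] and is included for comparison. Our main results concern $\Pi\in\{{\rm MEDIAN},{\rm SORT}\}$. The lower bounds are in §2 and the upper bound is in §§4 and 5.

(2) $T_{N,k}(\Pi)=\Omega\left(k\,\dfrac{\log N}{\log k}+k\,\dfrac{\log\log N}{\log\log\log N}\right)$.

(3) $T_{N,k}(\Pi)=O\left(k\,\dfrac{\log N}{\log k}+k\log\log N\right)$.

(4) $T^{\rm Prob}_{N,k}(\Pi)=\Omega\left(k\,\dfrac{\log N}{\log(k\log N)}\right)$.

Hence $T_{N,k}(\Pi)=\Theta(k\log N/\log k)$ for all $k\le N^{1/\log\log N}$. If also $k\ge\log N$, randomization gains at most a constant factor. For $k>N^{1/\log\log N}$ we leave a gap of at most $O(\log\log\log N)$.

In $O(\log N)$ days, then, a deterministic tournament can merge despite $\log N$ upsets per team, but can find the median only if $k=O(1)$. Allowing more days does not restore a constant tolerable rate of upsets. By (2) and (3),
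$$\sup_k\ k/T_{N,k}(\Pi)=(\log\log N)^{-1+o(1)}.$$

## 2. Lower bounds for the median.

The bounds of this section apply to SORT as well. We take $N$ odd. For even $N$ the adversary declares one team the strongest and works with the others.

All three proofs rest on the fact that different teams can spend their budgets at different times. Teams far from the median spend theirs first, and so conceal the teams near it.

In the first two proofs the adversary keeps a set $S$ of *live* teams, of odd size. The others are *retired*, half of them above all live teams and half below. When teams are retired, they are placed next to the remaining live teams in an arbitrary fixed order. From then on all their games are answered truthfully. The tournament cannot stop while $|S|\ge3$ and every order of $S$ is feasible.

THEOREM 2.1. $T_{N,k}({\rm MEDIAN})=\Omega(k\log N/\log k)$.

*Proof.* The adversary plays phases of $k$ days. Between phases, no two live teams have met and no live team has been involved in an upset. During a phase, games between live teams are answered according to an arbitrary fixed order.

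The graph of live pairs that met has degree at most $k$, so each team has at most $k^2$ others within distance 2. Let $s$ be the largest odd integer not exceeding $|S|/(k^2+1)$. Greedily choose $S'\subset S$ of size $s$ with all pairwise distances at least 3.

Each team of $S\setminus S'$ has met at most one member of $S'$. If it has met one, retire it above or below according as it won or lost. This determines the side of at most $ks\le(|S|-s)/2$ teams, so the rest can be retired in a way that balances the two sides. Now $S'$ satisfies the invariant. A newly retired team has upsets only in this phase, hence at most $k$ in all.

Each phase divides $|S|$ by at most $3(k^2+1)$. Thus at least three teams are live after $\lfloor\log(N/3)/\log(3k^2+3)\rfloor$ phases. Every order of them remains feasible for $k$ further days. □

When $k\ge N$, every pair can meet within $k$ days and this argument gives only $\Omega(k)$. However, a team cannot devote much time to opponents at *every* distance from itself. The next adversary keeps an arithmetic progression whose spacing the tournament has neglected.

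THEOREM 2.2. $T_{N,k}({\rm MEDIAN})=\Omega(k\log\log N/\log\log\log N)$.

*Proof.* Let $r$ be the largest integer with $(128r)^r\log(16r)\le\log N$, so that $r=\Theta(\log\log N/\log\log\log N)$. Put $J=16r$ and $\kappa=\lfloor k/2\rfloor$. The adversary plays $r$ phases of $\kappa$ days.

The *debt* of a live team is the number of its past games that either were upsets against teams now retired or were played against teams still live. We show that a phase starting with $n$ live teams keeps at least $n^{1/(8J)}$ of them, and adds at most $\kappa/r$ to their debts. The choice of $r$ then ensures that $n^{1/(8J)}\ge J$ in every phase. This proves the theorem: debts never exceed $\kappa$, and a team has at most $\kappa$ further upsets in the phase in which it retires.

Number the live teams $1,\dots,n$, and during the phase let the higher number win every game between two of them. Put
$$s=\lfloor n^{1/(4J)}\rfloor\ge J,\qquad g=\lfloor n/J\rfloor,\qquad \mu=(n+1)/2 .$$
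At the end of the phase choose, independently and uniformly:

- a spacing $D\in\{s^2,s^4,\dots,s^{2J}\}$;
- a starting point $x\in\{\mu,\dots,\mu+g-1\}$;
- a set $Z\subset\{1,\dots,\mu-1\}$ of size $2g$.

Let $P=\{x,x+D,\dots,x+(s-1)D\}$. Since $sD\le g$, the set $P$ lies in $W=\{\mu,\dots,\mu+2g-1\}$. Call a game of this phase between $a\in P$ and a live team $c$ *costly for $a$* if $D/2\le|a-c|\le sD$ or $c\in Z$.

The $J$ possible ranges $[D/2,sD]$ are disjoint. For each $D$, a given $a\in W$ belongs to $P$ with probability at most $s/g$. Also $\Pr\{c\in Z\}\le5/J$. So the expected number of costly games, summed over $a\in P$, is at most
$$2g\cdot\frac sg\cdot\frac\kappa J+s\kappa\cdot\frac5J<\frac{8s\kappa}J .$$
Fix a choice that achieves this bound. At least half of $P$ have at most $16\kappa/J=\kappa/r$ costly games. Let $S'$ consist of an odd number, at least $s/3\ge n^{1/(8J)}$, of these teams.

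Send each other live team above if its number exceeds that of the nearest member of $S'$, and below otherwise. The number sent below is at least $\mu-1$ and at most $\mu-1+2g-|S'|$. It therefore exceeds $(n-|S'|)/2$ by an amount between 0 and $2g$. Balance the sides by sending that many teams of $Z$ above instead.

Consider a game of this phase, between $a\in S'$ and a live team $c$, that is not costly for $a$. Either $|a-c|<D/2$, and $a$ is the member of $S'$ nearest to $c$, or $|a-c|>sD$, and all of $S'$ lies on one side of $c$. In both cases $c$ is retired on the side that makes the result truthful. Hence only costly games add to the debt. □

These adversaries choose the order after seeing the schedule. Against a randomized tournament the order must be fixed first, and we must show that the tournament cannot tell which teams are near the median.

THEOREM 2.3. $T^{\rm Prob}_{N,k}({\rm MEDIAN})=\Omega(k\log N/\log(k\log N))$.

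*Proof.* Put $D=1+(k\log N)^2$ and $\tau=\lfloor\log N/(4\log D)\rfloor$. If $\tau=0$, the trivial bound $k$ suffices. Otherwise give the teams independent strengths $x_a$, uniform in $[-1,1]$. We describe a randomized adversary against which every deterministic tournament of depth $\tau k$ succeeds with probability $o(1)$. The theorem follows by averaging.

Let $I_t=[-D^{-t},D^{-t}]$. There are phases $t=0,\dots,\tau-1$ of $k$ days each. In phase $t$ a team is *central* if its strength is in $I_{t+1}$, *fringe* if it is in $I_t\setminus I_{t+1}$, and *retired* otherwise. A central team that meets another central team is *exposed* from the end of that phase on. A team that is neither retired nor exposed is *hidden*. Games are answered truthfully, with two exceptions.

(A) Games between two hidden fringe teams are decided by a fair coin, tossed once for the pair.

(B) An exposed fringe team $c$ beats a hidden fringe team if and only if $x_c>0$.

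A team has upsets only in the single phase in which it is fringe, so the adversary is legal.

If $x_a\in I_t$ and $a$ is not exposed in the first $t$ phases, then each of its games in those phases was decided by the sign of its opponent's strength. Consequently:

$(*)$ Moving such an $x_a$ within $I_t$, with all other strengths and all coins fixed, changes nothing in the first $t$ phases.

In particular, given the history at the start of phase $t$, the set of hidden teams, and the strengths of all other teams, the hidden strengths are independent and uniform in $I_t$.

LEMMA 2.4. $\sum_a\Pr\{x_a\in I_\tau\text{ and }a\text{ becomes exposed}\}\le ND^{-\tau}/\log N$.

*Proof.* Fix $t$, condition as just described, and fix a hidden team $a$. Condition further on which other teams are central, and on their strengths. Let $B_a$ be the event that, in the graph of games of phase $t$, some central team other than $a$ is within distance 2 of $a$. We claim that the probability of $B_a$ does not depend on $x_a\in I_t$.

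Consider the days preceding the first schedule that makes $B_a$ true. On these days $a$ meets no central team. Against a retired or exposed opponent, its result is given by the sign of the opponent's strength, whatever $x_a$ is. Against a hidden fringe opponent $c$, its result is given by the coin of the pair if $a$ is fringe, and by the sign of $x_c$ if $a$ is central.

That sign is itself an independent fair coin. It affects no game of $c$ against any other team on these days, because $c$ meets no other central team. So each sequence of results for these days has the same probability for all $x_a$, which proves the claim.

Removing the conditioning, we obtain
$$\Pr\{a\text{ hidden},\ B_a,\ x_a\in I_\tau\}=\frac{D^{-\tau}}{(D-1)D^{-t-1}}\ \Pr\{a\text{ hidden},\ B_a,\ a\text{ fringe}\}.$$
The expected number of central teams is $ND^{-t-1}$, and each has at most $k^2$ other teams within distance 2. The sum of the left side over $a$ is therefore at most $k^2ND^{-\tau}/(D-1)$. A team first exposed in phase $t$ is hidden in that phase and satisfies $B_a$. Summing over the $\tau\le\log N$ phases gives the lemma. □

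We now finish the proof of Theorem 2.3. Let $F_a$ be the event that $a$ would be exposed, or named as the median, if $x_a$ were in $I_\tau$. By $(*)$, this event is determined by the coins and the other strengths. Only one team is named, so Lemma 2.4 gives
$$\frac1N\sum_a\Pr\{F_a\}\le\frac1{\log N}+\frac{D^\tau}N=o(1).$$

Let $\gamma_a$ be the probability that $a$ is the median, given the other strengths. It is distributed as a spacing among $N-1$ uniform points of $[0,1]$, so $E[\gamma_a^2]\le2/N^2$. Since $D^{-\tau}\ge N^{-1/4}$, the median strength lies in $I_\tau$ with probability $1-o(1)$. By the Cauchy–Schwarz inequality, the tournament succeeds with probability at most
$$o(1)+\sum_aE[\gamma_a\mathbf 1_{F_a}]\le o(1)+\Big(\frac2N\sum_a\Pr\{F_a\}\Big)^{1/2}=o(1).\qquad\square$$

## 3. Maximum and merging.

For both problems $\Omega(\log N)$ days are necessary even without upsets. For MAX, the number of unbeaten teams can at best halve each day. For MERGE, put all but one team of the first chain at the bottom. Then only the games of the remaining team are informative, and it has $N/2+1$ possible positions. Together with the trivial bound $k$, this gives the lower bounds in (1).

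THEOREM 3.1. $T_{N,k}({\rm MAX})=O(k+\log N)$.

*Proof.* We use the familiar multiple-elimination format. A team with $\ell$ losses has weight $2^{-\ell}$. Each day, list the weights as $w_1\ge w_2\ge\cdots$ and pair the first team with the second, the third with the fourth, and so on.

Let $u$ be the largest weight and $v$ the sum of the others. Neither ever increases. If $w_1>w_2$ and the first team loses, then $u$ is halved. Otherwise a team of weight $u$ wins, and $v$ drops by at least $(w_2+w_4+\cdots)/2\ge v/4$. So $uv<4^{-k}$ after $O(k+\log N)$ days. At that point only one team has at most $k$ losses, and it must be the best. □

In merging, each team has to search the other chain, and many teams may want the same opponent on the same day. We resolve this by letting the weights decide which chain does the searching.

THEOREM 3.2. *Two chains of any lengths, with $n$ teams in all, can be merged in $O(k+\log n)$ days.*

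*Proof.* Let the chains be $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$. Think of the cell $(i,j)$ as the hypothesis that $a_i$ and $b_j$ are adjacent in the merged order.

When $a_i$ beats $b_j$, we *charge* each cell $(i,j')$ with $j'\le j$ and each cell $(i',j)$ with $i'>i$. When $b_j$ beats $a_i$, we charge each $(i,j')$ with $j'\ge j$ and each $(i',j)$ with $i'<i$.

Suppose $a_i$ and $b_j$ really are adjacent. Then every charge to $(i,j)$ comes from a game between them, or from an upset involving one of them. After more than $4k$ charges they have therefore met more than $2k$ times. The verdict of every pair that has met so often is right. So once all cells have more than $4k$ charges, these verdicts and the two chains determine the order.

Give a cell with $\ell$ charges the weight $2^{-\ell}$. It suffices to find, each day, a schedule that charges at least $1/32$ of the total weight whatever the results. The total weight, initially at most $n^2$, then falls below $2^{-4k}$ in $O(k+\log n)$ days.

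Normalize the weights $w_{ij}$ to sum to 1, and let $r_i$ and $c_j$ be the row and column sums. By symmetry, assume that the cells with $r_i\ge c_j$ have total weight at least $1/2$. Let $E$ be the set of those among them that also satisfy
$$\sum_{j'\le j}w_{ij'}\ge r_i/8\qquad\text{and}\qquad\sum_{j'\ge j}w_{ij'}\ge r_i/8 .$$
These conditions exclude weight at most $r_i/4$ from row $i$, so $E$ has weight at least $1/4$.

Put $y_{ij}=w_{ij}/r_i$ for $(i,j)\in E$. The row sums of $y$ are at most 1. So are its column sums, because $y_{ij}\le w_{ij}/c_j$. Thus $y$ is a fractional matching in a bipartite graph, and hence an average of matchings. One of these matchings $M\subset E$ satisfies
$$\sum_{(i,j)\in M}r_i\ \ge\sum_{(i,j)\in E}y_{ij}r_i\ \ge\ 1/4 .$$
Schedule $M$. Whichever team wins the game $(i,j)$, weight at least $r_i/8$ is charged in row $i$. □

This also gives a merging tournament for the model of [8]. There each game, given the past, is right with probability at least a constant $p>1/2$.

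COROLLARY 3.3. *For $0<Q<1/2$, a deterministic tournament of depth $O(\log(N/Q))$ solves* MERGE *under such random errors with probability at least $1-Q$.*

*Proof.* Take $k=\lceil\log(N/Q)\rceil$, so that Theorem 3.2 uses at most $Ck$ days for a constant $C$. Replace each game by a series of constant length whose verdict is wrong with probability at most $2^{-C-1}$. A given team receives $k$ or more wrong verdicts with probability at most $2^{Ck}2^{-(C+1)k}\le Q/N$. □

## 4. Approximate sorting.

A *listing* is an arrangement of the teams proposed by the tournament, weakest first. It has *dislocation* at most $\Delta$ if each team's position is within $\Delta$ of its rank. In that case teams more than $2\Delta$ positions apart are listed in the right order. If every rank has been estimated to within $\Delta$, then listing the teams by their estimates gives dislocation at most $2\Delta$.

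A *top set* of an order consists of its $t$ highest teams, for some $t$. A listing has *discrepancy* at most $d$ if each of its top sets has at most $d$ teams outside the true top set of the same size. The same bound then holds for bottom sets.

The following theorem is the core of the sorting algorithm.

THEOREM 4.1. *In $O(k+n^3)$ days one can produce a listing of $n$ teams with dislocation $O(n^{7/8})$.*

Here is the plan. Each team has time for only a constant number of series of length $2k+1$, so most of the work must be done with short, unreliable series. We first run quicksort many times. In each run every team plays all possible pivots *before* the pivot is chosen, which prevents the adversary from aiming at the pivot's games.

The runs need not agree, even roughly. Nevertheless they leave only $2^{o(\sqrt n)}$ candidates for a true top set (Lemma 4.2). A single round of long series then distinguishes any two very different candidates (Lemma 4.3). Finally we detect the few misplaced teams and reinsert them (Lemma 4.4).

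LEMMA 4.2. *For large $n$ there is a tournament of depth $O(k+n^3)$ after which the feasible orders have, all together, at most $(n+1)^{n^{1/4}}$ different top sets.*

*Proof.* Fix $0<\varepsilon<1/16$ with $H(8\varepsilon)\le1/30$, where $H$ is the binary entropy. Put
$$m=\lceil6\log n\rceil,\qquad R=\lceil n/\varepsilon\rceil,\qquad L=12k/(\varepsilon mR).$$
The tournament makes $R$ runs of $m$ levels. A run starts with all teams in one group. At each level every nonempty group, say of size $g$, does the following.

1. Every pair in the group plays a series of $\lceil L/g\rceil$ games.
2. The teams are arranged by the number of verdicts won. All but the first $\lfloor g/4\rfloor$ and the last $\lfloor g/4\rfloor$ are *eligible*.
3. An eligible *pivot* is chosen, by a rule given below. The teams that lost their verdict to it, and those that won their verdict against it, form two groups of the next level.

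A round robin among $g$ teams takes at most $g$ days, so a level takes at most $L+n$ days. The depth is at most $mR(L+n)=O(k+n^3)$.

Among the $\lfloor g/4\rfloor+1$ teams with the fewest wins, one has won at least $\lfloor g/4\rfloor/2$ verdicts. So each eligible team has at least that many wins, and by symmetry at least that many losses. Both new groups therefore have size at most $7g/8$. Hence a run arranges all $n$ teams as the nodes of a binary search tree with at most $m$ levels.

*The choice of pivots.* For any order $\pi$ and team $a$, define two quantities, accumulated over all runs so far.

- $f_\pi(a)$ counts the levels at which the verdict between $a$ and the pivot of its group contradicts $\pi$.
- $\lambda_\pi(a)$ sums, over the levels, the number of verdicts of $a$ that contradict $\pi$ divided by the size of its group.

Let
$$\Phi=\sum_{\pi,a}2^{f_\pi(a)}e^{-2\lambda_\pi(a)} .$$
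Suppose that the games of a level have been played and that they add $y$ to $\lambda_\pi(a)$. At least half of each group is eligible. So if the pivots were chosen uniformly at random, $f_\pi(a)$ would increase with probability at most $2y$. The corresponding term of $\Phi$ would be multiplied, in expectation, by at most $(1+2y)e^{-2y}\le1$.

Some choice of pivots therefore ensures that the level does not increase $\Phi$, and the tournament makes such a choice. Initially $\Phi=n\cdot n!\le n^n$. It follows that $f_\pi(a)\le n\log n+3\lambda_\pi(a)$ for all $\pi$ and $a$.

Now let $\pi$ be feasible at the end. A verdict that adds $1/g$ to $\lambda_\pi(a)$ costs $a$ at least $L/(2g)$ upsets, so $\lambda_\pi(a)\le2k/L$. Hence
$$f_\pi(a)\le n\log n+6k/L\le\varepsilon mR. \tag{4.1}$$

*Counting top sets.* Let $\mathcal U$ be the family of all top sets of feasible orders. Suppose that $\mathcal U$ shatters a set $S$ of $s$ teams, meaning that every subset of $S$ has the form $U\cap S$ with $U\in\mathcal U$. Then for each $A\subset S$ there is a feasible order $\pi_A$ that puts $A$ above $S\setminus A$. Choose $A$ uniformly at random.

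Consider a node $c$ of one of the trees. Let $s_c$ be the smaller of the numbers of members of $S$ in its two subtrees. Form $s_c$ disjoint pairs $(a,b)$ of members of $S$, with $a$ in the lower subtree and $b$ in the upper one. With probability $1/4$ we have $a\in A$ and $b\notin A$. In that case one of the verdicts $a<c$ and $c<b$ contradicts $\pi_A$. Summing over the nodes of all $R$ trees and using (4.1),
$$\frac14\sum_cs_c\le E\sum_{a\in S}f_{\pi_A}(a)\le\varepsilon mRs .$$
So some tree has $\sum_cs_c\le4\varepsilon ms$.

In this tree, as in [18], call the edge from a node to its subtree with fewer members of $S$ *light*, breaking ties arbitrarily. The sum $\sum_cs_c$ is the total number of light edges on the paths from the root to the members of $S$. Thus at least $s/2$ of these paths have at most $8\varepsilon m$ light edges. A path is determined by its length and the positions of its light edges, so for large $n$
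$$s\le2m\sum_{i\le8\varepsilon m}\binom mi\le2m\,2^{H(8\varepsilon)m}\le4mn^{1/5}<n^{1/4}.$$

The Sauer–Shelah lemma [16], [17] states that a family of subsets of an $n$-set that shatters no set of size greater than $v$ has at most $\sum_{i\le v}\binom ni\le(n+1)^v$ members. This gives the stated bound. □

LEMMA 4.3. *For large $n$, another $2k+1$ days yield a listing with discrepancy at most $n^{3/4}$.*

*Proof.* Take a uniformly random perfect matching of the teams, adding a dummy if $n$ is odd. Let $X$ and $Y$ be disjoint sets of at least $n^{3/4}$ teams each. Reveal the partners of unmatched members of $X$ one at a time. There are at least $|X|/2$ steps, and until $Y$ is hit, each step hits it with probability at least $|Y|/n$. So the probability that no edge joins $X$ to $Y$ is at most $e^{-\sqrt n/2}$.

Since $|\mathcal U|^2e^{-\sqrt n/2}<1$, some matching joins $U\setminus U'$ to $U'\setminus U$ for all $U,U'\in\mathcal U$ for which both differences have at least $n^{3/4}$ teams. Let each pair of this matching play $2k+1$ games. Then list the teams in any order that is still feasible.

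Both this order and the true one agree with all the new verdicts. If $U$ and $U'$ are their top sets of a given size, no edge of the matching can join $U\setminus U'$ to $U'\setminus U$. These two sets have equal size, which must therefore be less than $n^{3/4}$. □

Small discrepancy still allows a few teams to be very far from their places. The next lemma repairs this. Its second case is needed in §5.

LEMMA 4.4. *Suppose a listing of $n$ teams is known to have discrepancy at most $d$, and let $b\ge10d$ be a positive integer. Suppose also that either* (i) *$b^2\ge4dn$, or* (ii) *the teams are partitioned into at most $b/2$ chains. Then $O(k+b+\log n)$ days yield a listing with dislocation $O(b)$.*

*Proof.* We may assume $n\ge2b$. Cut the listing into consecutive blocks of between $b$ and $2b$ teams. Each team plays a series of $\lceil10k/b\rceil$ games against every team in the neighboring blocks. This takes $O(k+b)$ days, and no team receives more than $0.2b$ wrong verdicts. Call a team *confirmed* if, against each neighboring block, at most $0.3b$ of its verdicts contradict the listing.

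Suppose a team's rank lies among the positions of its own block. Then at most $d\le0.1b$ teams of the preceding block are stronger than it, and at most $d$ teams of the following block are weaker. So it is confirmed. Hence each block has at most $2d$ unconfirmed teams.

Conversely, a confirmed team of block $j>1$ is stronger than at least $b/2>d$ teams of block $j-1$. At most $d$ of those have ranks before the start of that block. By this and the symmetric argument, the rank of a confirmed team of block $j$ lies among the positions of blocks $j-1$, $j$ and $j+1$.

Taking one confirmed team from each of the blocks $1,4,7,\dots$ therefore gives a chain, and at least $0.8b$ disjoint such chains can be formed. The unconfirmed teams can be partitioned into at most $b/2$ chains. In case (ii) this is immediate, and in case (i) there are at most $2dn/b\le b/2$ such teams.

Merge each chain of unconfirmed teams with its own chain of confirmed teams, in parallel, by Theorem 3.2. Every rank is then confined to six consecutive blocks. □

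*Proof of Theorem* 4.1. For bounded $n$ there is nothing to prove. Otherwise apply Lemmas 4.2 and 4.3, and then Lemma 4.4(i) with $d=n^{3/4}$ and $b=\lceil2n^{7/8}\rceil$. □

COROLLARY 4.5. *Given a listing of any number of teams with dislocation at most $\Delta$, where $\Delta$ is a positive integer, $O(k+\Delta^3)$ days yield a listing with dislocation $O(\Delta^{7/8})$.*

*Proof.* Cut the listing into blocks of $2\Delta$ teams, the last possibly shorter. The *window* of a block is its union with its neighbors. A team of the block is listed correctly with respect to every team outside the window. So its rank equals its rank within the window plus the number of teams listed before the window. Apply Theorem 4.1 to all windows, in three batches of disjoint windows. This estimates every rank to within $O(\Delta^{7/8})$. □

## 5. Sorting.

We start with $N$ chains of one team each and reduce the number of chains. Theorem 3.2 alone would halve that number in $O(k+\log N)$ days. The next lemma gains a power of $k$ in the same time.

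LEMMA 5.1. *There is a constant $w_0\ge16$ such that, for $w_0\le w\le k^{1/6}$, any $n$ teams partitioned into $w$ chains, some possibly empty, can be repartitioned into at most $\sqrt w$ chains in $O(k+\log n)$ days.*

*Proof.* Let $X_{ij}$ consist of the teams of chain $i$ whose position in that chain is congruent to $j$ modulo $w$. Merge $X_{ij}$ with $X_{ji}$ for all $i<j$, in parallel, by Theorem 3.2. List the teams in any order consistent with the chains and these merges.

We claim that this listing has discrepancy less than $w^2$. Let $U$ be one of its top sets and $U'$ the true top set of the same size. Each chain meets at most one of $U\setminus U'$ and $U'\setminus U$, and meets it in consecutive teams.

Suppose both differences have at least $w^2$ teams. Then some chain $i$ has $w$ consecutive teams in the first, and some other chain $j$ has $w$ consecutive teams in the second. So there are $a\in X_{ij}\cap(U\setminus U')$ and $b\in X_{ji}\cap(U'\setminus U)$. The listing puts $a$ above $b$, although $b$ is stronger. This is impossible, since $X_{ij}$ and $X_{ji}$ were merged.

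Lemma 4.4(ii), with $d=w^2$ and $b=10w^2$, now gives dislocation $O(w^2)$. Apply Corollary 4.5 eleven times, each in $O(k+w^6)=O(k)$ days. Since $2(7/8)^{11}<0.47$, the dislocation becomes at most some integer $\Delta=O(w^{0.47})$. The residue classes of positions modulo $2\Delta+1$ are chains. There are at most $\sqrt w$ of them if $w_0$ is large enough. □

For $k<\log N$ we also use Chvátal's version of the AKS network. An *$M$-sorter* is a gate that sorts up to $M$ wires.

THEOREM 5.2 [5]. *For $N\ge M$ there is a sorting network on $N$ wires, made of $M$-sorters, of depth at most $(48+o(1))\log_MN+115$, where the $o(1)$ term tends to zero as $M\to\infty$, independently of $N$.*

THEOREM 5.3. $T_{N,k}({\rm SORT})=O(k\log N/\log k+k\log\log N)$.

*Proof.* Increasing $k$ by a constant factor changes the bound by at most a constant factor. So we may assume that $k$ is large, and in particular that $w=\lfloor k^{1/6}\rfloor\ge w_0$.

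First suppose $k\ge\log N$. Then each use of Lemma 5.1 or Theorem 3.2 takes $O(k)$ days. Let $W$ be the current number of chains, initially $N$.

While $W>w$, divide the chains into $\lceil W/w\rceil$ groups of at most $w$ and apply Lemma 5.1 to all groups in parallel. This leaves at most $2W/\sqrt w\le W/w^{1/4}$ chains, so there are $O(\log N/\log k)$ such steps.

While $w_0\le W\le w$, apply the lemma with $W$ in place of $w$, leaving at most $\sqrt W$ chains. There are $O(\log\log N)$ such steps. Finally, merge the remaining chains, fewer than $w_0$ in number, one at a time. This proves the bound for $k\ge\log N$.

Now suppose $k<\log N$, and put $M=2^k$. By the first case, $M$ teams can be sorted in $O(k^2/\log k)$ days. Place the teams on the wires of the network of Theorem 5.2, which has depth $O((\log N)/k)$. The gates of a layer act on disjoint sets of teams and can be simulated in parallel. The total is $O(k\log N/\log k)$ days. □

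Together with §2, this establishes (2)–(4).

## 6. Extensions and open problems.

The lower bounds extend to selecting the team of rank $K$, with $m=\min\{K,N+1-K\}$ in place of $N$. The adversary retires all but $2m-1$ teams at the start. Hence (2)–(4) hold for every rank with $m\ge N^{\Omega(1)}$. We have not determined the depth for all ranks between this range and the maximum.

The pivots of Lemma 4.2 and the matching of Lemma 4.3 are found by exhaustive search, in time exponential in $n\log n$. The sorting algorithm applies these lemmas only with $n=O(k^{1/3})$. Its schedule can therefore be computed in time polynomial in $N$ when $\log N\le k\le\log^2N$. An efficient construction for all $k$ would be of interest.

The main remaining question is the factor $\log\log\log N$ between (2) and (3) for very large $k$. Our algorithm allows every team a fresh budget in every step, whereas the adversary of Theorem 2.2 must spread the budget of its survivors over all phases. We conjecture that the lower bound (2) is tight.
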